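# A short proof of learnability for reversible dependency grammars in normal form

Claude

*Autonomous unpublished manuscript*

## Abstract

Besombes and Marion gave a merging algorithm for learning reversible dependency grammars from positive examples. We give a short, self-contained proof that it identifies, in Gold's model, every language generated by a reversible grammar in normal form, that is, with non-terminals as dependents. The proof uses no canonical automaton, no tree contexts and no explicit characteristic sample. We also prove that the algorithm is incremental and runs in quadratic time. The normal form is left implicit in the original statement and cannot be dropped. The algorithm identifies no other language, and if the reversibility conditions are applied literally to grammars with terminal dependents, no algorithm identifies the resulting class.

## 1. The identification problem

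A listener hears sentences and recovers their dependency trees. She is never told that a tree is wrong, and she has to find the speaker's grammar. In the model of Gold (1967), she receives a *text* for a language $L$, which is a sequence listing all the trees of $L$ and no others, with repetitions allowed. After each tree she proposes a grammar. She *identifies* $L$ if, on every text for $L$, her proposals are from some point on one fixed grammar for $L$.

Besombes and Marion (2002, Theorem 3) state that their algorithm $\phi$ identifies the reversible dependency tree languages. Their paper does not include a proof. The established route to such results, due to Angluin (1982), analyses the quotients of an automaton built from the examples and then constructs a characteristic sample.

We compare the learner's grammar with the speaker's directly. The first always maps to the second, because every merge is forced. The second eventually maps to the first, by one induction along its productions. The two maps are inverse to each other.

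Sections 2 and 3 give the definitions, and Section 4 gives the proof. Section 5, on which the proof does not depend, explains why the normal form is needed.

## 2. Dependency grammars

A *label* $f=(a,p,q)$ records a head word $a$ with $p$ dependents on its left and $q$ on its right. A *dependency tree* is a term $f(t_1,\dots,t_k)$, where $k=p+q\ge 0$ and the $t_i$ are dependency trees.

A *lexical dependency grammar* (LDG) in *normal form* has finitely many non-terminals, among them a start symbol $S$, and finitely many productions
$$X_0\to f(X_1,\dots,X_k),$$
where all the $X_i$ are non-terminals. A non-terminal $X$ *derives* $f(t_1,\dots,t_k)$ if there is a production $X\to f(X_1,\dots,X_k)$ such that each $X_i$ derives $t_i$. The language $\mathcal D(\Gamma)$ of a grammar $\Gamma$ is the set of trees derived by $S$.

Besombes and Marion also allow a terminal $b$ as a dependent in a production. It can be replaced by a non-terminal $B$ with the production $B\to b$, and their algorithm writes all its grammars in this way. **Until Section 5, all grammars are in normal form.**

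**Example 1.** In examples, all dependents stand on the right, and we write the head word for the label. The grammar
$$S\to a(S,B),\qquad S\to a(B),\qquad B\to b$$
generates $a(b),\ a(a(b),b),\dots$ These trees spell the words $a^nb^n$ for $n\ge1$.

A grammar is *trim* if every non-terminal derives a tree and can be reached from $S$ by repeatedly passing from the left side of a production to one of its dependents. A grammar with a non-empty language becomes trim, with the same language, when its useless non-terminals and their productions are deleted.

A *morphism* $g:G\to G'$ is a map on non-terminals that sends $S$ to $S$ and productions to productions, keeping labels. By induction on $t$, if $X$ derives $t$ then $g(X)$ derives $t$.

## 3. Reversible grammars

A production $X_0\to f(X_1,\dots,X_k)$ has $k+1$ *places*, numbered $0,\dots,k$. A grammar is *reversible* if it satisfies the following condition.

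> **(R)** No two productions with the same label differ in exactly one place.

For place $0$ this is condition **R1** of Besombes and Marion. For the left and right dependents it is **R2** and **R3**. Deleting productions preserves (R), so every non-empty language of a reversible grammar has a trim reversible grammar.

**Example 2.** The grammar of Example 1 is reversible, since its three productions have different labels. Adding $B\to a(B)$ would violate (R) at place $0$.

In a reversible grammar $G$, a tree $t$ is derived by at most one non-terminal. This follows by induction on $t$, using (R) at place $0$. When this non-terminal exists, we call it the *value* of $t$ and write it $[t]_G$. The definition of derivation then reads
$$[f(t_1,\dots,t_k)]_G=X\iff \text{all } [t_i]_G \text{ exist and } X\to f([t_1]_G,\dots,[t_k]_G)\text{ is in }G.\tag{1}$$
A morphism $g:G\to G'$ between reversible grammars preserves values:
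$$g([t]_G)=[t]_{G'}\quad\text{whenever }[t]_G\text{ exists.}\tag{2}$$

## 4. The learning algorithm

The input is a finite set $H$ of trees. The algorithm of Besombes and Marion is as follows.

**Stage 0.** Attach $S$ to the root of each example and a new non-terminal to every other node. For a node with label $f$ and non-terminal $X$, whose children carry $X_1,\dots,X_k$, write the production $X\to f(X_1,\dots,X_k)$. This gives the grammar $G_0$.

**Stage $j+1$.** If two productions of $G_j$ with the same label differ in exactly one place, merge the two non-terminals in that place to obtain $G_{j+1}$. Otherwise output $\phi(H)=G_j$.

To fix names, we create the non-terminals as the examples arrive, $S$ first, and a merge keeps the older name.

Each merge removes a non-terminal, so the algorithm stops, and its output is reversible. Each merge is also a surjective morphism. Hence $\phi(H)$ generates every tree of $H$, and if $H\ne\emptyset$, each of its non-terminals is the value of some tree.

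**Theorem 3.** *The algorithm $\phi$ identifies exactly the languages generated by reversible LDGs in normal form. Moreover, if $\Gamma$ is such a grammar and is trim, there is a finite set $F\subseteq\mathcal D(\Gamma)$ such that $\phi(H)$ is isomorphic to $\Gamma$ for every finite $H$ with $F\subseteq H\subseteq\mathcal D(\Gamma)$, whatever the order of the merges.*

**Proof.** The outputs of $\phi$ are reversible and in normal form, so it identifies no other language. The empty language is generated by $\phi(\emptyset)$. Now let $\Gamma$ be trim and reversible, and put $L=\mathcal D(\Gamma)$. Throughout, $H$ is a finite subset of $L$ and $G=\phi(H)$.

*Step 1. There is a morphism $g:G\to\Gamma$.*

Send the non-terminal of each node of an example to the value in $\Gamma$ of the subtree at that node. By (1), this defines a morphism $g:G_0\to\Gamma$. Suppose that $g$ is a morphism on $G_j$, and that the next stage merges $Y$ and $Z$ because of two productions. The images of these productions in $\Gamma$ agree in all other places, so (R) gives $g(Y)=g(Z)$. Thus $g$ is still a morphism on $G_{j+1}$.

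*Step 2. Eventually there is a morphism $h:\Gamma\to G$.*

Here a statement holds *eventually* if there is a finite $F\subseteq L$ such that it holds whenever $H\supseteq F$, for every order of the merges. Finitely many such statements eventually hold together, since we can take the union of their sets $F$.

For each non-terminal $X$ of $\Gamma$, fix a tree $t_X$ that it derives. We claim that every $X$ has the following property.

> $(\ast)$ For any two trees $s,t$ derived by $X$ in $\Gamma$, eventually $[s]_G$ and $[t]_G$ exist and are equal.

The start symbol has it: take $F=\{s,t\}$. Suppose that $X$ has it, that $X\to f(X_1,\dots,X_k)$ is in $\Gamma$, and that $X_i$ derives $s$ and $t$. Then $X$ derives both
$$f(t_{X_1},\dots,s,\dots,t_{X_k})\quad\text{and}\quad f(t_{X_1},\dots,t,\dots,t_{X_k}),$$
with $s$ and $t$ in place $i$. So these two trees eventually have the same value in $G$. By (1), $G$ then has two productions with label $f$ that carry $[s]_G$ and $[t]_G$ in place $i$ and agree elsewhere. By (R), $[s]_G=[t]_G$. Thus $X_i$ has property $(\ast)$. Every non-terminal is reachable from $S$, so the claim follows.

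Put $h(X)=[t_X]_G$. For each of the finitely many productions $X\to f(X_1,\dots,X_k)$ of $\Gamma$, property $(\ast)$ eventually gives
$$[t_X]_G=[f(t_{X_1},\dots,t_{X_k})]_G.$$
By (1), this says that $h(X)\to f(h(X_1),\dots,h(X_k))$ is in $G$. Also $h(S)=S$ once $t_S\in H$. So $h$ is eventually defined everywhere and is a morphism.

*Step 3. The two morphisms are inverse to each other.*

By (2), both $g\circ h$ and $h\circ g$ fix the value of every tree that has one. Every non-terminal of $\Gamma$ or of $G$ is such a value, so both composites are identities. Hence $G$ is eventually isomorphic to $\Gamma$.

Any text for $L$ supplies the required set $F$ after finitely many examples. From then on $g$ is bijective, so the non-terminal of $G$ corresponding to $X$ is the oldest one created for a subtree whose value in $\Gamma$ is $X$. Later examples do not change this name. The output is therefore one fixed grammar for $L$. ∎

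The two remaining assertions of Besombes and Marion concern the cost of the algorithm.

**Proposition 4.** *Theorem 3 also holds for the incremental algorithm, which adds the Stage 0 productions of each new example to its current grammar and resumes merging. On examples with $n$ nodes in all, either version takes total time $O(n^2)$ on a unit-cost random access machine.*

**Proof.** In Step 1, extend $g$ to the non-terminals of each new example just as on $G_0$. The rest of the proof is unchanged.

There are fewer than $n$ merges, and at most one unsuccessful search for a violation of (R) per example. Number the labels by pairwise comparison, in total time $O(n^2)$. Store the productions as words $fX_0X_1\cdots X_k$, of total length at most $3n$. A merge takes time $O(n)$, so it suffices to do each search in time $O(n)$.

A violation is a pair of stored words $\alpha Y\beta$ and $\alpha Z\beta$ with distinct non-terminals $Y$ and $Z$. Number the distinct prefixes of the stored words by inserting the words in a trie. Number the suffixes with a second trie. For each occurrence $\alpha Y\beta$ of a non-terminal, enter $Y$ in a table at the cell indexed by the numbers of $\alpha$ and $\beta$. There is a violation exactly when some cell receives two different entries. The first trie also detects duplicate productions.

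The tries and the table are arrays of dimensions $O(n)\times O(n)$. They are initialized in total time $O(n^2)$, by doubling if $n$ is not known in advance. A search writes $O(n)$ cells, which are erased afterwards. ∎

**Example 5.** For $H=\{a(b),\ a(a(b),b)\}$, Stage 0 gives
$$S\to a(X_1),\quad X_1\to b,\quad S\to a(X_2,X_4),\quad X_2\to a(X_3),\quad X_3\to b,\quad X_4\to b.$$
The productions for $b$ merge $X_3$ and $X_4$ into $X_1$. Then $S\to a(X_1)$ and $X_2\to a(X_1)$ merge $X_2$ into $S$. The output is the grammar of Example 1, with $X_1$ for $B$.

## 5. Terminal dependents

Call a grammar *literally reversible* if it may have terminal dependents and satisfies **R1**–**R3** as printed in (Besombes and Marion, 2002). This means that no two productions with the same label differ in exactly one place and have non-terminals there. Under this reading the original theorem is false.

**Example 6.** The grammar $S\to a(b)\mid a(c)\mid d(b)$ is literally reversible. Given its three trees, $\phi$ merges the non-terminals of the two leaves $b$. It also merges those of the two dependents of $a$. Its output therefore generates $d(c)$, which is not in the language.

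Changing the algorithm does not help.

**Proposition 7.** *Over an alphabet containing three words $a,b,e$, no learner identifies all the languages of literally reversible grammars.*

**Proof.** Put $u_0=e$ and $u_{j+1}=a(b,u_j)$. The language $L=\{u_1,u_3,u_5,\dots\}$ is generated by
$$S\to a(b,T),\qquad T\to a(b,S),\qquad T\to e.$$
The language $L_m=\{u_1,u_3,\dots,u_{2m+1}\}$ is generated from the start symbol $P_0$ by $B\to b$, $Q_0\to e$ and
$$P_i\to a(b,P_{i+1}),\quad Q_{i+1}\to a(b,Q_i)\quad(0\le i<m),\qquad P_i\to a(B,Q_i)\quad(0\le i\le m).$$
Indeed $Q_i$ derives only $u_i$, and the derivation from $P_0$ that uses $P_i\to a(B,Q_i)$ yields $u_{2i+1}$.

In each of these grammars the right sides are distinct, and two distinct productions with the same left side and label differ in both dependents. So all these grammars are literally reversible.

We finish with the argument of Gold (1967). Suppose that a learner identifies every $L_m$. For $m=0,1,\dots$ in turn, present all of $L_m$, and repeat it until the learner proposes a grammar for $L_m$. Each phase ends, since otherwise we would have a text for $L_m$ on which the learner fails. The result is a text for $L$ on which the proposals never stabilize. ∎

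Reversibility must therefore be tested in normal form. Since Theorem 3 describes exactly the languages that $\phi$ identifies, it implies the original theorem under every reading for which that theorem is true.

## 6. Related works

- The algorithm, the reversibility conditions, the learnability statement and the quadratic bound are due to Besombes and Marion (2002). The same authors have two other papers on the subject (2001, 2003), with which I have not been able to compare the proof above.

- The closest proofs are those of Angluin (1982) for words and Sakakibara (1992) for skeletal trees, generalized by Fernau (2007). They describe the output as a quotient of an automaton built from the sample and relate it to the canonical automaton of the target. They show that its language is the least one in the class containing the sample, and they construct a characteristic sample from representative subtrees and contexts. None of these intermediate results is needed here. The induction on $(\ast)$ replaces the contexts and the sample by one application of (R), and Step 3 gives correctness and convergence of the grammar together. This arrangement is the contribution claimed here. In exchange, the proof does not exhibit $F$, which the theorem does not require.

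- Several ingredients are borrowed. Step 1 is Angluin's observation that all merges are forced, expressed by a morphism as in the graph foldings of Stallings (1983). Most general unifiers play the same part for rigid categorial grammars (Kanazawa, 1998). Choosing one witness $t_X$ per non-terminal is standard in characteristic-sample proofs. The word "eventually" in Step 2 carries the familiar argument that finitely many relations are all present at some finite stage. Kobayashi and Yokomori (1997) connect the identification of zero-reversible word languages with finitely generated groups. Clark (2013) studies convergence to a grammar isomorphic to the target.
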